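\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NS}{Z_{N}}
\newcommand{\Fb}{\overline{F}}
\DeclareMathOperator{\opt}{opt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A sharp linear bound on the number of scalarizations for multicriteria problems of rank three,\\ and the exponent for every rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"achert and Klamroth proved that the $N$ nondominated points of a discrete tricriteria problem can be generated with at most $3N-2$ scalarized subproblems. For $m$ criteria, the best known bound for subproblems of this kind is $O(N^{\lfloor m/2\rfloor})$. We show that a linear bound holds for any number of criteria, provided that the outcomes lie in a three-dimensional subspace containing a positive vector. Then $mN-m+1$ subproblems suffice. This covers tricriteria problems under every solid pointed polyhedral ordering cone with $m$ facets. For each such cone and each $N$, the bound is optimal among algorithms that leave the choice of the scalarization open. For subspaces of any dimension $r\ge3$ we give an algorithm with $O(N^{r-2}\log(2\Delta))$ subproblems, where $\Delta$ is the spread of the objective values. A lower bound for all convex scalarizations shows that the worst-case exponent is $\min\{\lfloor m/2\rfloor,r-2\}$.
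\end{abstract}

\section{Introduction}

The nondominated set of a discrete multicriteria problem is commonly generated by a sequence of single-objective subproblems, each of which searches a box in the outcome space. Every subproblem is an integer program of its own, so their number is the usual measure of effort. \citet{DK15} showed that $3N-2$ subproblems suffice for three criteria, where $N$ is the number of nondominated points. For $m$ criteria the bound becomes $O(N^{\lfloor m/2\rfloor})$ \citep{KLV15}.

A large $m$ is often caused by the preference model. Suppose that there are three cost functions whose weights are only known to lie between $1/6$ and $1/2$ and to sum to one. Comparing solutions under all admissible weights amounts to Pareto dominance for six weighted sums, one for each permutation of $(1/2,1/3,1/6)$. The known bound is then cubic in $N$, although the outcomes still lie in a three-dimensional space. In this paper we prove that $6N-5$ subproblems suffice for this problem, and $mN-m+1$ for $m$ criteria with a three-dimensional outcome space. We also determine the exponent of $N$ for outcome spaces of every dimension. The subproblems remain those of D\"achert and Klamroth, without additional variables or disjunctions.

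\subsection{Terminology and Definitions}

We study the problem $\min_{x\in X}f(x)$ with $f=(f_1,\dots,f_m)^\top$ and a finite, non-empty outcome set $Z:=f(X)$. For vectors, $z\leqq y$ and $z<y$ mean that the respective inequality holds in every component. In the second case $y$ is \emph{strictly dominated} by $z$. Two vectors are \emph{incomparable} if neither is $\leqq$ the other. A point $z\in Z$ is \emph{nondominated} if no other $z'\in Z$ satisfies $z'\leqq z$. The nondominated points form the set $\NS$, and $N:=|\NS|$.

As in \citet{DK15}, the ideal point $z^I$, with $z^I_k:=\min\{z_k:z\in Z\}$, and a vector $z^M$ with $z<z^M$ for all $z\in Z$ are computed beforehand. Our standing assumption is the following.

\begin{assumption}\label{ass:L}
A linear subspace $L\subseteq\R^m$ of dimension $r\ge3$ is given that contains $Z$ and a vector $e>0$. We call $r$ the \emph{rank} of the problem.
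\end{assumption}

One may always take $L=\R^m$, so every tricriteria problem has rank three. A subspace that contains no positive vector can be enlarged by one dimension. The main example is a problem with objective $g:X\to\R^r$ that is ordered by a pointed cone $\{d:Ad\geqq0\}$ with non-empty interior, where $A$ has one row per facet. It is equivalent to the Pareto problem for $f=Ag$, and $L$ is the range of $A$.

On $L$, dominance is described by the cone $K:=\{d\in L:d\geqq0\}$. If an inequality $d_k\ge0$ follows on $L$ from the others, criterion $k$ can be deleted without affecting dominance. When no further deletion is possible, the $m$ inequalities define $m$ different facets of $K$, and we call $L$ \emph{reduced}. In Sections~\ref{sec:cover}--\ref{sec:rank} we assume this without loss of generality. For reduced $L$ we fix a vector $d^k$ in the relative interior of the $k$-th facet, so that $d^k_k=0$ and $d^k_j>0$ for $j\ne k$.

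\begin{definition}[Box subproblem]
For $u\in(\R\cup\{\infty\})^m$, the set $B(u):=\{y\in L:y<u\}$ is called a \emph{box}. The subproblem $\opt(Z,u)$ returns an arbitrary point of $\NS\cap B(u)$ if there is one. Otherwise the subproblem is \emph{infeasible}, and we call the box \emph{empty}.
\end{definition}

For instance, one may minimize $\sum_kf_k(x)$ subject to $x\in X$ and $f(x)<u$. Our algorithms work with every scalarization that solves box subproblems.

\subsection{Literature Review}

For two criteria, about $2N$ subproblems suffice \citep{CLE86,RSW06}. \citet{LTZ06} gave the bound $(N+1)^{m-1}$ and asked whether a linear bound is possible for more than two criteria. \citet{DK15} answered this for $m=3$, with $3N-2$ box subproblems or $2N-1$ $\varepsilon$-constraint problems. \citet{KLV15} describe the search region for general $m$ by its maximal boxes, whose corners are called \emph{local upper bounds}. Their number is $\Theta(N^{\lfloor m/2\rfloor})$ in the worst case \citep{KRSV08}. The methods of \citet{DKLV17}, \citet{JL20} and \citet{TV21} rest on the same description. \citet{KH82} and \citet{SC04} need only $N+1$ subproblems, but add a disjunction for every generated point, so that their subproblems grow with $N$. Such subproblems are not considered here.

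Polyhedral ordering cones are a standard model of preference information \citep{W07}. The reformulation with one criterion per facet is well known; see \citet{WS26} for a recent use. \citet{EU25} extend the notion of local upper bounds to ordering cones. \citet{LZ25} use the reformulation in the opposite direction to exploit a low rank of the objective matrix in multi-objective linear programming. For discrete problems, we know of no published bound on the number of box subproblems that improves on $O(N^{\lfloor m/2\rfloor})$ by using the rank.

The boundary of the search region corresponds to an additively weighted Voronoi diagram for a polyhedral distance in dimension $r-1$. Voronoi diagrams for such distances are studied by \citet{CD85}, \citet{BSTY98} and \citet{IM01}. Their size in the plane is known to be linear, and the edges used in Section~\ref{sec:three} are the lifted edges of such a diagram. A bound on this size does not by itself count subproblems. The region has to be covered by boxes, and the boxes have to be chosen before $\NS$ is known.

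Our lower bounds use products of staircases, a standard construction for many maximal boxes \citep[cf.][]{KRSV08}. They also use an adversary who hides an extra point, as does \citet{E15} for a feasibility oracle.

\subsection{Goals and Outline}

Our main result, Theorem~\ref{thm:main}, is the bound $mN-m+1$ for problems of rank three. For $m=3$ it is the theorem of \citet{DK15}. For every $m\ge4$ it replaces $O(N^{\lfloor m/2\rfloor})$ by a linear bound. Theorem~\ref{thm:rank} treats arbitrary rank and lowers the exponent whenever $r-2<\lfloor m/2\rfloor$.

Section~\ref{sec:cover} states a generic algorithm and shows that the local upper bounds are too numerous even for rank three. Section~\ref{sec:three} proves the linear bound, first for points in general position and then for arbitrary nondominated sets. Section~\ref{sec:rank} deals with arbitrary rank. Section~\ref{sec:lower} shows that the linear bound is exact, and that the exponent $\min\{\lfloor m/2\rfloor,r-2\}$ cannot be lowered by any convex scalarization.

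\section{Covering the search region by boxes}\label{sec:cover}

If $P\subseteq\NS$ is the set of points generated so far, all other nondominated points lie in the \emph{search region}
\[
F(P):=\{y\in L:\text{there is no }z\in P\text{ with }z\leqq y\}.
\]

\subsection{A generic algorithm}

Both of our methods are instances of Algorithm~\ref{alg:generic}. They differ in the \emph{selection rule}, which either stops or proposes a box that contains no point of $P$. Every feasible subproblem therefore yields a new nondominated point, and only the infeasible subproblems remain to be counted.

\begin{algorithm}[ht]
\caption{Generic box algorithm}\label{alg:generic}
\begin{algorithmic}[1]
\State $P:=\emptyset$
\While{the selection rule proposes a bound $u$}
\If{$\opt(Z,u)$ returns a point $z$}
\State $P:=P\cup\{z\}$
\Else
\State record $B(u)$ as empty
\EndIf
\EndWhile
\State \Return $P$
\end{algorithmic}
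\end{algorithm}

The classical rule proposes all local upper bounds, that is, all maximal vectors $u$ such that no $z\in P$ satisfies $z<u$.

\subsection{Problems of rank three}

Let $r=3$, and number the facets of $K$ in cyclic order. For $a<b$, an index $k$ is \emph{inner} for $(a,b)$ if $a<k<b$, and \emph{outer} if $k<a$ or $k>b$.

\begin{lemma}[Sign patterns]\label{lem:signs}
Let $r=3$ and $a<b$.
\begin{enumerate}
\item Any three components are linearly independent as functions on $L$.
\item There is $d^{ab}\in L$ that vanishes in $a$ and $b$, is positive in all inner components, and is negative in all outer components.
\item No $w\in L$ satisfies $w_a,w_b<0$ and $w_k,w_l\ge0$ with $k$ inner and $l$ outer.
\item If $w\in K$ has exactly two zero components, then they are cyclically consecutive.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $w\mapsto w_k/e_k$ generate the extreme rays of the dual cone of $K$. They are the vertices, in cyclic order, of a convex polygon in the plane of linear functions with value one at $e$. No three vertices are collinear, which gives (1). The line through the vertices $a$ and $b$ separates the inner from the outer vertices, which gives (2). In (3) the diagonals $ab$ and $kl$ cross, so a positive combination of $w_a,w_b$ equals a positive combination of $w_k,w_l$. If the zeros in (4) are $a$ and $b$, then $w$ is a non-zero multiple of $d^{ab}$. Hence there is no inner index or no outer index.
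\end{proof}

The classical rule does not benefit from the low rank.

\begin{example}\label{ex:lub}
Let $r=3$ and $p:=\lfloor m/2\rfloor$. For $j=1,\dots,p$ choose $g^j\in L$ whose components $2j-1$ and $2j$ are $1$ and $-1$. Consider the $N=p(n+1)$ points
\[
z^{j,t}:=t\,g^j+R\,d^{2j-1,2j},\qquad j=1,\dots,p,\quad t=0,\dots,n .
\]
Components $2j-1$ and $2j$ of $z^{j,t}$ are $t$ and $-t$. For large $R$ all other components are below $-n$, so the points are pairwise incomparable.

Given $t_1,\dots,t_p\in\{1,\dots,n\}$, put $u_{2j-1}:=t_j$ and $u_{2j}:=1-t_j$, and put $u_m:=\infty$ if $m$ is odd. None of the points is $<u$. Increasing $u_{2j-1}$ admits $z^{j,t_j}$, and increasing $u_{2j}$ admits $z^{j,t_j-1}$. Thus there are at least $n^{\lfloor m/2\rfloor}$ local upper bounds.
\end{example}

\section{A cover with linearly many boxes for $r=3$}\label{sec:three}

We first enclose the relevant part of $L$. For every $k$ choose $y^k\in L$ with
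\begin{equation}\label{eq:yk}
y^k_k<z^I_k\qquad\text{and}\qquad y^k_j>z^M_j\quad\text{for all }j\ne k .
\end{equation}
Such a point is obtained by adding a large multiple of $d^k$ to any point that satisfies the first inequality. Choose $u^0\in\R^m$ with $u^0>y^k$ for all $k$. Then $u^0>z^M$.

The $k$-th \emph{wall} is the vector with $k$-th component $u^0_k$ and all other components $-\infty$. The $m$ walls and the points of $P$ are called \emph{sites}. We work with the closed set
\[
\Fb:=\{y\in L:\text{no site }z\text{ satisfies }z<y\},
\]
all of whose points satisfy $y\leqq u^0$. A site $z$ \emph{touches} $y\in\Fb$ in component $k$ if $z\leqq y$ and $z_k=y_k$. The pair $(z,k)$ is then a \emph{contact} of $y$. Every site $z\leqq y$ touches $y$ in some component.

The next assumption is removed in Section~\ref{ss:ties}.

\begin{assumption}[General position]\label{ass:gp}\mbox{}
\begin{enumerate}
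\item No two sites have the same finite value in a component.
\item If $y\in L$ and four different pairs $(z,k)$ of a site and an index satisfy $z_k=y_k$, then all four pairs have the same site.
\end{enumerate}
\end{assumption}

\begin{definition}[Edges]
Let $a<b$, and let $z\ne z'$ be sites. Consider the points of $\Fb$ that are touched by $z$ in $a$ and by $z'$ in $b$. A connected component of this set is an \emph{edge of type $(a,b)$}.
\end{definition}

There are finitely many edges, and an edge of type $(a,b)$ is a closed interval on a line parallel to $d^{ab}$. We orient it in the direction $-d^{ab}$, so that inner components decrease and outer components increase along it. Its first point is its \emph{tail} and its last point is its \emph{head}, where these exist. Since $\Fb$ is bounded above, the tail exists if there is an inner index, and the head exists if there is an outer index.

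\begin{lemma}[Ends of an edge]\label{lem:ends}
Let Assumption~\ref{ass:gp} hold, and let $y$ lie on an edge of type $(a,b)$ with sites $z,z'$. Exactly one of the following cases occurs.
\begin{enumerate}
\item The point $y$ has no further contact. It is then neither head nor tail.
\item It has exactly one further contact $(z'',k)$, and $z''\notin\{z,z'\}$. It is then the head if $k$ is outer, and the tail if $k$ is inner. We call $y$ a \emph{corner}.
\item It has exactly one further contact $(z'',k)$, and $z''\in\{z,z'\}$. It is then the head if $k$ is inner, and the tail if $k$ is outer. We call $y$ a \emph{break point}.
\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:gp} there is at most one further contact, and its index differs from $a$ and $b$. Move $y$ slightly along the line. Components $a$ and $b$ stay fixed, and all strict inequalities between components of $y$ and of sites persist. In case (1) we therefore stay on the edge. In case (2) we leave it exactly if $y_k$ increases, because then $z''<y$. In case (3) we leave it exactly if $y_k$ decreases, because then $z''\leqq y$ fails.
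\end{proof}

A corner whose contacts have the indices $a<c<b$ lies on three edges. By Lemma~\ref{lem:ends}, it is the head of the edges of types $(a,c)$ and $(c,b)$ and the tail of the edge of type $(a,b)$. We call the last edge the \emph{successor} of the other two, and these its \emph{predecessors}. Edges are not linked at break points. Every edge has at most one successor and either no or two predecessors. The difference $b-a$ grows on passing to the successor, so the edges form a forest.

\begin{definition}[Trees and their boxes]
A \emph{tree} $T$ consists of an edge without successor, its \emph{root}, and all edges from which the root is reached by taking successors. Its bound $u(T)\leqq u^0$ is the componentwise supremum of all points on its edges.
\end{definition}

The next three lemmas show that the boxes $B(u(T))$ cover the search region, contain no point of $P$, and are not altered by a new point outside them.

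\begin{lemma}[Covering]\label{lem:covering}
Let Assumption~\ref{ass:gp} hold. For every $y\in\Fb$ there is a tree $T$ with $y\leqq u(T)$.
\end{lemma}

\begin{proof}
Move $y$ in the direction $e$ as far as $\Fb$ permits. The point reached is touched by some site $z$ in some component $k$. Now move in the direction $d^k$ as far as $\Fb$ permits, and call the end point $y'$. It is still touched by $z$ in $k$. Some site $z'$ satisfies $z'<y'+td^k$ for all small $t>0$. Hence $z'\leqq y'$ and $z'_k<y'_k$. So $z'\neq z$, and $z'$ touches $y'$ in a component other than $k$. Thus $y'$ lies on an edge, and $y\leqq y'$.
\end{proof}

\begin{lemma}[No generated point in a box]\label{lem:free}
Let Assumption~\ref{ass:gp} hold, and let $T$ be a tree. No $z\in P$ satisfies $z<u(T)$.
\end{lemma}

\begin{proof}
Let $E$ be an edge of type $(a,b)$ and $y\in E$. Let $Y(E,y)$ consist of the points of $E$ up to $y$ and of the points on all edges from which $E$ is reached by taking successors. The types of these edges are subintervals of $[a,b]$. A component that is not inner for $(a,b)$ therefore never decreases along them, which gives
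\begin{equation}\label{eq:mono}
y'_k\le y_k\qquad\text{for all }y'\in Y(E,y)\text{ and all }k\text{ that are not inner for }(a,b).
\end{equation}
Fix $z\in P$. For $y\in\Fb$ the set $S(y):=\{k:z_k\ge y_k\}$ is non-empty. We say that an index \emph{serves} a set if it belongs to $S(y')$ for all points $y'$ of the set. We show by induction on $b-a$ that some index serves $Y(E,y)$.

If $S(y)$ contains an index that is not inner, this follows from \eqref{eq:mono}. That settles the case $b-a=1$. Now let $S(y)$ consist of inner indices. Then $E$ has a tail $y^*$, and $a,b\notin S(y')$ for all $y'\in E$. Consider the points $y'$ of the segment $[y^*,y]$ for which $S(y')$ contains an inner index, and those for which it contains an outer index. These two closed sets cover the segment. They are disjoint by Lemma~\ref{lem:signs}(3), applied to $w=z-y'$. The first set contains $y$, so the second is empty. Hence $S(y^*)$ consists of inner indices. Each of them serves $[y^*,y]$, because inner components are largest at $y^*$.

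If $E$ has no predecessors, we are done. Otherwise let $E_1$ and $E_2$ be its predecessors, of types $(a,c)$ and $(c,b)$. Then
\[
Y(E,y)=[y^*,y]\cup Y(E_1,y^*)\cup Y(E_2,y^*).
\]
If $c\in S(y^*)$, then $c$ serves the last two sets by \eqref{eq:mono}. If $c\notin S(y^*)$, then Lemma~\ref{lem:signs}(3) for $(a,c)$ shows that the indices in $S(y^*)$ are all inner for $(a,c)$ or all inner for $(c,b)$. By symmetry assume the former. By induction some $k$ serves $Y(E_1,y^*)$. Then $k\in S(y^*)$, so $k$ serves $[y^*,y]$. It is not inner for $(c,b)$, so it also serves $Y(E_2,y^*)$. This completes the induction.

Finally let $E$ be the root of $T$. If it has a head $y$, then $Y(E,y)$ comprises all points of $T$. If it has none, there is no outer index. Then $E$ has a tail $y$, and all points of $E$ are $\leqq y$. In both cases an index $k$ that serves $Y(E,y)$ satisfies $z_k\ge u_k(T)$.
\end{proof}

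\begin{lemma}[Persistence]\label{lem:persist}
Let Assumption~\ref{ass:gp} hold for $P\cup\{z\}$, where $z\notin P$, and let $T$ be a tree for $P$. If $z\notin B(u(T))$, then $T$ is also a tree for $P\cup\{z\}$.
\end{lemma}

\begin{proof}
No point on $T$ is strictly dominated by $z$. The edges of $T$ thus remain in the new, smaller set $\Fb$ and are still edges. Each of their ends already has three contacts from at least two sites, so $z$ does not touch it. Corners, break points and the successor relation on $T$ are therefore unchanged.
\end{proof}

\subsection{An algorithm based on the trees}\label{ss:alg}

We run Algorithm~\ref{alg:generic} with the following \emph{tree rule}.
\begin{quote}
Choose an unmarked tree $T$ of the current forest with $u(T)>z^I$, and propose $u(T)$. If the subproblem is infeasible, mark $T$. Stop if there is no such tree.
\end{quote}
By Lemma~\ref{lem:free} this is a selection rule. The forest is computed from $P$ alone, in polynomial time, by intersecting the line of each pair of sites and each type with $\Fb$.

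\subsection{A linear bound on the number of subproblems for $r=3$}

\begin{lemma}[Number of trees]\label{lem:count}
Under Assumption~\ref{ass:gp} there are at most $(m-1)|P|+1$ trees.
\end{lemma}

\begin{proof}
We count roots. A root without a head has type $(1,m)$. Its inner components tend to $-\infty$, so both of its sites are walls. There is at most one such edge.

The head $y$ of any other root is a break point. One of the two sites of the root, say $z$, touches $y$ in exactly two components, one of which is inner. In particular $z\in P$ and $y-z\in K$. An inner index is neither $1$ nor $m$. By Lemma~\ref{lem:signs}(4), the two components are therefore $i$ and $i+1$ for some $i\in\{1,\dots,m-1\}$. We claim that $(z,i)$ determines the root.

The other site $z'$ touches $y$ in a single component $j\notin\{i,i+1\}$. The point $y$ lies on the ray $\{z-td^{i,i+1}:t\ge0\}$, along which all components except $i$ and $i+1$ increase strictly. Every point of this ray beyond $y$ is strictly dominated by $z'$. So $y$ is the last point of the ray in $\Fb$, and it is determined by $(z,i)$. The same holds for its third contact $(z',j)$. Since one of $i$ and $i+1$ is inner, the root has type $(i,j)$ if $j>i+1$ and type $(j,i+1)$ if $j<i$. This identifies the root.
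\end{proof}

\begin{theorem}\label{thm:main}
Let a problem of rank three with $m$ criteria and $N$ nondominated points be given, together with $z^I$ and $z^M$. Algorithm~\ref{alg:generic} with the tree rule generates $\NS$ with at most
\[
mN-m+1
\]
box subproblems. Ties are broken as described in Section~\ref{ss:ties}.
\end{theorem}

\begin{proof}[Proof if Assumption~\ref{ass:gp} holds for $P=\NS$]
At most $N$ subproblems are feasible. The box of a marked tree contains no point of $\NS$. By Lemma~\ref{lem:persist}, a marked tree thus belongs to all later forests. Every infeasible subproblem marks a new tree, so the algorithm terminates.

Let $y\in F(P)$ with $y<u^0$. Then $y+te\in\Fb$ for some $t>0$, and Lemma~\ref{lem:covering} gives a tree with $y<u(T)$. If $y$ were a missing nondominated point, this tree would be unmarked and would satisfy $u(T)>z^I$. Hence $P=\NS$ at termination.

In the same way, the final forest contains trees $T_1,\dots,T_m$ with $y^k<u(T_k)$ for the points in \eqref{eq:yk}. Thus $u_j(T_k)>z^M_j$ for all $j\ne k$. Some $z\in\NS$ has $z_k=z^I_k$, so Lemma~\ref{lem:free} forces $u_k(T_k)\le z^I_k$. The trees $T_k$ are therefore pairwise different, and none of them is marked. By Lemma~\ref{lem:count}, at most $(m-1)N+1-m$ subproblems are infeasible. Adding the $N$ feasible ones gives the bound.
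\end{proof}

\subsection{Applying the tree rule to arbitrary nondominated sets}\label{ss:ties}

We remove Assumption~\ref{ass:gp} by a symbolic perturbation in the manner of \citet{EM90}. It affects only the forest. The subproblems are solved for the original data.

By Lemma~\ref{lem:signs}(1), any four components satisfy a relation $\sum_kc_ky_k=0$ on $L$ with four non-zero coefficients, and no non-empty proper partial sum vanishes identically on $L$. Choose the vector $e>0$ in $L$ such that none of these finitely many partial sums vanishes at $e$.

Number the sites $z^1,z^2,\dots$, with the walls first and the other sites in the order of their generation. Replace $z^s$ by $z^s+\varepsilon_se$, where $0<\varepsilon_1\ll\varepsilon_2\ll\dots\ll1$. All quantities in the construction of the forest then have the form $\alpha_0+\sum_{s\le n}\alpha_s\varepsilon_s$. The sign of such an expression is defined as the sign of the first non-zero number among $\alpha_0,\alpha_n,\alpha_{n-1},\dots,\alpha_1$. Any finite set of these comparisons is realized by positive real numbers $\varepsilon_s$.

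The perturbed sites satisfy Assumption~\ref{ass:gp}(1), because $e>0$. Four pairs as in Assumption~\ref{ass:gp}(2) therefore have four different indices. Insert their values into the corresponding relation. If the pairs do not all have the same site, the coefficient of some $\varepsilon_s$ is a non-empty proper partial sum at $e$. This sum is non-zero, a contradiction. Hence all preceding lemmas apply to the perturbed sites.

Let $\bar u(T)$ be the constant term of $u(T)$. In the tree rule we test $\bar u(T)>z^I$ and propose $\bar u(T)$.

\begin{proof}[Proof of Theorem~\ref{thm:main} in general]
Besides Lemma~\ref{lem:count}, the proof above uses three facts. We verify them for $\bar u(T)$.

\emph{No $z\in P$ satisfies $z<\bar u(T)$.} Otherwise the perturbed point would be $<u(T)$, contrary to Lemma~\ref{lem:free}.

\emph{Marked trees persist.} A point $z^s$ that is generated after $T$ was marked has $z^s_k\ge\bar u_k(T)$ for some $k$. Only $\varepsilon_1,\dots,\varepsilon_{s-1}$ occur in $u(T)$, so $z^s_k+\varepsilon_se_k>u_k(T)$. Thus Lemma~\ref{lem:persist} applies.

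\emph{Every $y\in F(P)$ with $y<u^0$ satisfies $y<\bar u(T)$ for some $T$.} For some real $t>0$, the point $y+te$ also lies in $F(P)$ and below $u^0$. The sites have only been moved upwards, so this point belongs to the perturbed set $\Fb$. Lemma~\ref{lem:covering} gives $y+te\leqq u(T)$ for some $T$, and hence $y+te\leqq\bar u(T)$.

The proof above now applies with $\bar u(T)$ in place of $u(T)$.
\end{proof}

\section{Problems of arbitrary rank}\label{sec:rank}

For $r\ge4$ the facets of $K$ have no cyclic order, and we use a different rule. An \emph{anchor} is a point $y\in F(P)$ with $y\geqq z^I$ that lies in no box recorded as empty. The \emph{anchor rule} picks any anchor and proposes a box around it, constructed in Section~\ref{ss:box}. It stops when there is no anchor. Every point of $\NS\setminus P$ is an anchor, so $P=\NS$ at that time. Finding an anchor requires no subproblem. It suffices to test one point in each face of the arrangement in $L$ formed by the hyperplanes $y_k=\text{const}$ that come from $P$, $z^I$ and the recorded boxes.

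In this section, distances are measured in the maximum norm, and the constants in $O(\cdot)$ depend only on $L$. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the smallest and the largest non-zero value of $|z_k-z'_k|$ over all $z,z'\in\NS$ and all $k$. The \emph{spread} is $\Delta:=\gamma_{\max}/\gamma_{\min}$, with $\Delta:=1$ if $N=1$. For integer objective values in $[-M,M]$ we have $\Delta\le2M$.

We use two classical facts.
\begin{itemize}
\item On a space of fixed dimension $d$, any $n\ge1$ affine functions have $O(n^d)$ different sign vectors in $\{-,0,+\}^n$ \citep[Chapter~6]{M02}.
\item For a fixed feasible system of linear equations and inequalities there is a constant $\kappa$ such that a point that violates every constraint by at most $\delta$ has distance at most $\kappa\delta$ from the solution set \citep{H52}.
\end{itemize}

For each pair $a\ne b$ we fix the following data, and we omit the pair from the notation. Let $G:=\{d\in K:d_a=d_b=0\}$, and let $V$ be the linear hull of this face. Then $\dim V\le r-2$. If equality holds, we call the pair a \emph{ridge}. In this case $G$ lies in no third facet, and we choose $\rho\in G$ with $\rho_k\ge1$ for all $k\notin\{a,b\}$. If the pair is not a ridge, we put $\rho_k:=1$ for all $k$.

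Let $\Gamma\ge1$ be an upper bound on all $\rho_k$, and let $\kappa$ be a Hoffman constant for all faces $G$. Put $Q:=10\,\Gamma^2$.

\subsection{The box of an anchor}\label{ss:box}

We first let a box grow around the anchor at the same speed in all components.

\begin{lemma}[Balanced bound]\label{lem:balanced}
Let $y\in F(P)$. There is $v\in(\R\cup\{\infty\})^m$ with $y<v$ and $B(v)\cap P=\emptyset$ that has the following property, where $s:=v-y$. For every $j$ with $v_j<\infty$ there is $z^j\in P$ with
\begin{equation}\label{eq:balanced}
z^j_j=v_j,\qquad z^j_k<v_k\quad\text{and}\quad z^j_k-y_k\le s_j\quad\text{for all }k\ne j .
\end{equation}
\end{lemma}

\begin{proof}
Let $t_1<\dots<t_n$ be the positive values among the numbers $z_k-y_k$ with $z\in P$, and put $t_{n+1}:=\infty$. Start with $v_k:=y_k+t_1$ for all $k$. Since $y\in F(P)$, this box contains no point of $P$.

For $l=1,\dots,n$, consider in turn each component $j$ that is not yet frozen. Raise $v_j$ from $y_j+t_l$ to $y_j+t_{l+1}$, unless some $z\in P$ would enter the box. In that case freeze $j$ and put $z^j:=z$. This point satisfies $t_l\le z_j-y_j<t_{l+1}$, so $z_j=v_j$. For $k\ne j$ it satisfies $z_k<v_k\le y_k+t_{l+1}$ with the current value of $v_k$, so $z_k-y_k\le t_l=s_j$. Later steps only increase $v_k$.
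\end{proof}

If $v$ has at most one finite component, we propose $u:=v$. This subproblem is feasible, because $v>y\geqq z^I$. Otherwise we modify $v$ in three steps.

\paragraph{Step 1: the scale.} On the indices of the finite components, consider the complete directed graph with the arc weights
\[
W(j,k):=\max\{v_k-z^j_k,\;s_k\},\qquad j\ne k .
\]
The number $z^j_k-y_k$ is the difference of the two positive terms in this maximum. Hence
\begin{equation}\label{eq:arc}
|z^j_k-y_k|\le W(j,k).
\end{equation}
Let $\delta$ be the least number such that the arcs of weight at most $\delta$ contain a directed cycle. Since $v_k=z^k_k$ and $y\geqq z^I$, we have $\gamma_{\min}\le\delta\le\gamma_{\max}$. The arcs of weight less than $\delta$ are acyclic. Fix an order $\pi$ of $\{1,\dots,m\}$ in which they all point forward.

Let $h$ be the integer power of two with $h\le\delta<2h$. Among the $m+1$ numbers $hQ^{-1},\dots,hQ^{-m-1}$ choose $\eta$ such that no $s_k$ lies in $(\eta,Q\eta]$. Put
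\[
\theta:=Q\eta/2=5\Gamma^2\eta\le h/2,\qquad J:=\{k:s_k\le\eta\}.
\]
Then $s_k>2\theta$ for all $k\notin J$.

\paragraph{Step 2: the pair $(a,b)$.} Among the cycles with all weights at most $\delta$, take one with the fewest arcs. We choose consecutive vertices $a\to b\to c$ on it, where $c=a$ if the cycle has length two. If the cycle has a vertex outside $J$, we let $b$ be such a vertex. Otherwise we let $a$ be the end of an arc of the cycle with weight exactly $\delta$. This choice ensures:
\begin{equation}\label{eq:cycle}
\text{if }b\in J\text{ and }c\ne a,\text{ then }c\in J,\quad W(c,a)\ge\delta,\quad W(c,b)\ge\delta .
\end{equation}
Indeed, the whole cycle then lies in $J$. If $W(c,b)\le\delta$, there would be a shorter cycle. The same applies to $W(c,a)$, unless the cycle has length three, in which case $W(c,a)=\delta$.

\paragraph{Step 3: the bound $u$.} Put $J^+:=J\cup\{a,b\}$ and
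\[
u_k:=v_k\quad\text{for }k\in J,\qquad u_k:=\theta\bigl(\lfloor y_k/\theta\rfloor+2\bigr)\quad\text{for }k\in\{a,b\}\setminus J .
\]
In the second case $\theta<u_k-y_k\le2\theta$. Thus $u_k\le v_k$ for all $k\in J^+$.

Consider a point $z\in P$ with $z_k<u_k$ for all $k\in J^+$. Since $z\notin B(v)$, it satisfies $z_k\ge v_k>y_k+2\theta$ for some $k\notin J^+$. \emph{Assign} $z$ to an index $k\notin J^+$ that maximizes
\begin{equation}\label{eq:assign}
(z_k-y_k-\theta)/\rho_k .
\end{equation}
This maximum is positive. For $k\notin J^+$, let $u_k$ be the least value $z_k$ of a point assigned to $k$, or $\infty$ if there is none.

The anchor rule proposes $u$. By construction $B(u)\cap P=\emptyset$, and
\begin{equation}\label{eq:gap}
0<u_k-y_k\le\eta\quad\text{for }k\in J,\qquad u_k-y_k>\theta\quad\text{for }k\notin J .
\end{equation}

\subsection{A bound on the number of subproblems for $r\ge3$}

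We attach a label to the anchor of every infeasible subproblem. We then show that there are few labels and that none occurs twice. The labels depend on the whole set $\NS$ and are used only in the analysis.

For each pair $(a,b)$ fix a complement $V'$ of $V$ in $L$, and a lattice $\Lambda\subset V'$ that comes within distance $1/8$ of every point of $V'$. Write the anchor as a sum of vectors in $V$ and $V'$, and replace the second summand by a nearest point $q\in\eta\Lambda$. This gives a point $\hat y\in q+V$ with $\|y-\hat y\|\le\eta/8$. Let $Z_q$ be the set of points of $\NS$ at distance at most $(2\kappa+1)h$ from $q+V$. We have
\begin{equation}\label{eq:near}
z^a\in Z_q,\qquad\text{and}\qquad z^b\in Z_q\quad\text{if }c=a .
\end{equation}
To see this, note that $s_a\le\delta$, because $a$ lies on the cycle. By \eqref{eq:balanced} and \eqref{eq:arc}, the vector $w:=y-z^a\in L$ satisfies $w_k\ge-\delta$ for all $k$, and $|w_a|,|w_b|\le\delta$. So $w$ has distance at most $\kappa\delta$ from $G\subseteq V$, which gives $z^a\in Z_q$. If $c=a$, the same argument applies to $z^b$.

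For $z\in\NS$ define affine functions of $w\in L$ by
\[
\varphi_{z,k}(w):=z_k-w_k,\qquad
\psi_{z,j,k}(w):=\frac{z_j-w_j}{\rho_j}-\frac{z_k-w_k}{\rho_k}\quad(j,k\notin\{a,b\}).
\]
The family $\Phi_q$ consists of all $\psi_{z,j,k}$ and of all $\varphi_{z,k}$ with $z\in Z_q$. If $(a,b)$ is not a ridge, it also contains the remaining $\varphi_{z,k}$.

\begin{definition}[Label]
The \emph{label} of $y$ consists of
\begin{enumerate}
\item the data $h,\eta,J,\pi,a,b,c$;
\item the point $q$ and the integers $\lfloor y_a/\theta\rfloor$ and $\lfloor y_b/\theta\rfloor$;
\item the signs of $g(\hat y)-\nu\eta/4$ for all $g\in\Phi_q$ and all integers $\nu$ with $|\nu|\eta/4\le5h$.
\end{enumerate}
\end{definition}

\begin{lemma}[Number of labels]\label{lem:labels}
There are $O(N^{r-2}\log(2\Delta))$ labels.
\end{lemma}

\begin{proof}
There are at most $2+\log_2\Delta$ values of $h$, and for each of them $O(1)$ choices for the rest of part (1). Fix part (1). Since $h/\eta\le Q^{m+1}$, there are $O(1)$ values of $\nu$, and every $z\in\NS$ belongs to $O(1)$ sets $Z_q$. Hence $\sum_q|Z_q|=O(N)$. By \eqref{eq:near}, only points $q$ with $Z_q\ne\emptyset$ occur. Components $a$ and $b$ are constant on $q+V$, so $q$ leaves at most two values for each integer in part (2). It remains to show that part (3) takes $O(|Z_q|N^{r-3})$ values for given $q$.

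If $(a,b)$ is not a ridge, we have $O(N)$ affine functions on a space of dimension at most $r-3$, and the claim follows. Let $(a,b)$ be a ridge. The functions $\psi_{z,j,k}$ are invariant under translation by $\rho\in V\setminus\{0\}$. On the $(r-2)$-dimensional space $q+V$ they therefore produce $O(N^{r-3})$ sign vectors. Now add the $O(|Z_q|)$ other functions one at a time. A function that is constant on $q+V$ changes nothing. Any other function splits a sign class only if the class meets its zero set, and then into at most three parts. The zero set has dimension $r-3$, so it meets $O(N^{r-3})$ classes.
\end{proof}

\begin{lemma}[Equal labels]\label{lem:equal}
Let $y$ and $y'$ be anchors with the same label whose boxes $B(u)$ and $B(u')$ are both empty. Then $y'\in B(u)$.
\end{lemma}

\begin{proof}
Put $D:=y-y'$. Call an affine function $g$ \emph{stable} if the interval between $g(y)$ and $g(y')$ has length at most $\eta$ or is disjoint from $[-4h,4h]$. For a stable function,
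\begin{equation}\label{eq:stable}
g(y)\ge-4h\ \text{ and }\ g(y')\le4h\quad\Longrightarrow\quad g(y)-g(y')\le\eta,
\end{equation}
and the same holds with $y$ and $y'$ exchanged.

Every $g\in\Phi_q$ is stable. Otherwise the interval contains a subinterval of $[-5h,5h]$ of length $\eta$, and the open middle half of this subinterval contains a multiple of $\eta/4$. Passing from $y,y'$ to $\hat y,\hat y'$ changes the values of $g$ by at most $\eta/4$. So this multiple lies strictly between $g(\hat y)$ and $g(\hat y')$, contrary to part (3) of the label. All functions $\varphi_{z,a}$ and $\varphi_{z,b}$ are stable as well, because $|D_a|,|D_b|\le\eta/4$.

\medskip\noindent
\emph{Claim 1: $u_j=u'_j$ for all $j\in J$.}

Call $(j,k)$ a \emph{conflict} if $j\in J$, $u_j<u'_j$ and $z^j_k\ge u'_k$. Then $k\neq j$. Since $B(u')$ is empty, every $j\in J$ with $u_j<u'_j$ has a conflict. For a conflict and $z:=z^j$, we obtain from \eqref{eq:balanced} and \eqref{eq:gap}
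\begin{equation}\label{eq:four}
z_j-y_j>0,\qquad z_j-y'_j<\eta,\qquad z_k-y_k\le\eta,\qquad z_k-y'_k>0 .
\end{equation}
In particular $D_j<\eta$ and $D_k>-\eta$. We first note that
\begin{equation}\label{eq:forward}
D_k\le3\Gamma^2\eta\quad\Longrightarrow\quad k\in J,\quad u'_k<u_k,\quad W(j,k)<\delta .
\end{equation}
Indeed, the premise gives $u'_k-y'_k\le(z_k-y_k)+D_k\le4\Gamma^2\eta<\theta$, so $k\in J$ by \eqref{eq:gap}. Then $u'_k\le z_k<v_k=u_k$. Moreover, $s_k\le\eta$ and $v_k-z_k<v_k-y'_k=s_k+D_k\le4\Gamma^2\eta<\delta$.

Next we show that the premise of \eqref{eq:forward} holds for every conflict.

\emph{Case 1: $\varphi_{z,k}$ is stable.} By \eqref{eq:four} and stability, $D_k=\varphi_{z,k}(y')-\varphi_{z,k}(y)\le\eta$. This case applies if $k\in\{a,b\}$. By \eqref{eq:near} it also applies if $j=a$, and if $j=b$ and $c=a$.

\emph{Case 2: $j,k\notin\{a,b\}$.} By \eqref{eq:four}, the function $\psi_{z,j,k}$ is at least $-\eta$ at $y$ and at most $\eta$ at $y'$. So \eqref{eq:stable} gives $D_k/\rho_k-D_j/\rho_j\le\eta$. Together with $D_j<\eta$ and $D_k>-\eta$, this yields
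\begin{equation}\label{eq:case2}
D_k\le2\Gamma\eta\qquad\text{and}\qquad|D_j|\le2\Gamma\eta .
\end{equation}

\emph{Case 3: $j=b$, $c\ne a$ and $k\notin\{a,b\}$.} Here \eqref{eq:cycle} applies to both anchors. We first prove $|D_c|\le2\Gamma\eta$. If $u_c=u'_c$, this follows from \eqref{eq:gap}. Otherwise we may assume $u_c<u'_c$, because the assertion is symmetric in the two anchors. Then there is a conflict $(c,l)$. If $l\in\{a,b\}$, Case~1 and \eqref{eq:forward} give $W(c,l)<\delta$, contrary to \eqref{eq:cycle}. So Case~2 applies to $(c,l)$, and \eqref{eq:case2} proves the assertion.

We return to the conflict $(b,k)$ and $z=z^b$. If $k=c$, we are done. Otherwise we use $|z_c-y_c|\le\delta<2h$, which follows from \eqref{eq:arc}. With \eqref{eq:four} it gives
\[
\psi_{z,c,k}(y)\ge-2h-\eta\ge-4h,\qquad\psi_{z,c,k}(y')\le2h+2\Gamma\eta\le4h .
\]
By \eqref{eq:stable}, $D_k/\rho_k\le\eta+D_c/\rho_c\le3\Gamma\eta$. Hence $D_k\le3\Gamma^2\eta$.

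The three cases cover all conflicts. By \eqref{eq:forward}, every $j\in J$ with $u_j<u'_j$ thus leads to some $k\in J$ with $u'_k<u_k$ that comes later in the order $\pi$. The same holds with the anchors exchanged, and $\pi$ is the same for both. So the set $\{j\in J:u_j\ne u'_j\}$ has no last element with respect to $\pi$. It is therefore empty.

\medskip\noindent
\emph{Claim 2: $y'<u$.}

By Claim~1 and part (2) of the label, $u$ and $u'$ agree on $J^+$. Suppose that $y'_j\ge u_j$. Then $j\notin J^+$, and $u_j=z_j$ for a point $z$ assigned to $j$. This point satisfies $z_k<u_k=u'_k$ for all $k\in J^+$. Since $B(u')$ is empty, there is $k\notin J^+$ with $z_k\ge u'_k>y'_k+\theta$. The choice of $j$ in \eqref{eq:assign} and the inequality $z_j\le y'_j$ give
\[
\psi_{z,j,k}(y)\ge\frac{\theta}{\rho_j}-\frac{\theta}{\rho_k},\qquad\psi_{z,j,k}(y')\le-\frac{\theta}{\rho_k}.
\]
These values satisfy the premise of \eqref{eq:stable}, but they differ by at least $\theta/\Gamma>\eta$. This contradiction completes the proof.
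\end{proof}

\begin{theorem}\label{thm:rank}
Let a problem of rank $r\ge3$ with $N$ nondominated points and spread $\Delta$ be given. Algorithm~\ref{alg:generic} with the anchor rule generates $\NS$ with
\[
O\bigl(N^{r-2}\log(2\Delta)\bigr)
\]
box subproblems, where the constant depends only on $L$.
\end{theorem}

\begin{proof}
At most $N$ subproblems are feasible. An anchor never lies in a box that was recorded as empty earlier. By Lemma~\ref{lem:equal}, the anchors of the infeasible subproblems thus have pairwise different labels, and Lemma~\ref{lem:labels} bounds their number. Hence the algorithm stops, and then $P=\NS$.
\end{proof}

\begin{remark}
The spread can be avoided at the price of a factor $N$. Scale the criteria such that $e=(1,\dots,1)^\top$, and always propose the balanced bound $v$. The functions $w\mapsto(z_j-w_j)-(z_k-w_k)$, $z\in\NS$, are invariant under translation by $e$. They thus have $O(N^{r-1})$ sign vectors on $L$. Suppose that the anchor $y$ of an infeasible subproblem has the same sign vector as a later anchor $y'$. Then $y'_j\ge v_j=z^j_j$ for some $j$. By \eqref{eq:balanced}, component $j$ is a largest component of $z^j-y$, and hence of $z^j-y'$. So $z^j\leqq y'$, which is impossible for an anchor. Therefore $O(N^{r-1})$ subproblems always suffice.
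\end{remark}

\section{Lower bounds}\label{sec:lower}

We consider deterministic algorithms that know $L$, $z^I$ and $z^M$ and learn about $Z$ only from the outcome vectors returned by subproblems. They must be correct for every admissible choice of answers.

Besides box subproblems we consider \emph{convex subproblems} $\min\{\sigma(z):z\in Z\cap C\}$. Here $C$ is a convex set, $\sigma$ takes values in a totally ordered set, and all strict sublevel sets of $\sigma$ are convex. The answer is an optimal point or a report of infeasibility. This class contains the weighted sum, $\varepsilon$-constraint and Tchebycheff scalarizations, with their augmented and lexicographic variants.

The following notion is adapted from the hidden sets of \citet{S89}.

\begin{definition}[Hidden set]
Let $P\subset L$ be a finite set of pairwise incomparable points. A finite set $H\subset F(P)$ is \emph{hidden} if the segment between any two of its points contains a point that is strictly dominated by a point of $P$.
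\end{definition}

\begin{lemma}\label{lem:adversary}
Let $H$ be hidden for $P\ne\emptyset$.
\begin{enumerate}
\item There is an instance with $\NS=P$ on which every algorithm needs at least $|H|-m$ convex subproblems.
\item Let $L$ be reduced, and let every point of $H$ be incomparable with every point of $P$. Then there is an instance with $\NS=P$ on which every algorithm needs at least $|P|+|H|-m$ box subproblems.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^I$ be the ideal point of $P$, and choose $z^M$ strictly above $P\cup H$. For each $k$, at most one $y\in H$ has $y_k<z^I_k$, since the segment between two such points would lie in $F(P)$. So $H':=\{y\in H:y\geqq z^I\}$ has at least $|H|-m$ elements.

(1) Let $Z$ consist of $P$ and of one strictly dominated point on each segment between two points of $H$. For $y\in H'$, the instance $Z\cup\{y\}$ has the same ideal point as $Z$ but a different nondominated set. Some answer in a run on $Z$ must therefore be inadmissible for $Z\cup\{y\}$. A report of infeasibility is inadmissible only if $y\in C$. An answer $z^*$ is inadmissible only if $y\in C$ and $\sigma(y)<\sigma(z^*)$. In both cases $y$ lies in a convex set that is determined by the subproblem and contains no point of $Z$. Such a set contains at most one point of $H$.

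(2) Let $Z:=P$. All points of $P$ remain nondominated in $P\cup\{y\}$, so every $y\in H'$ must lie in the box of an infeasible subproblem. Such a box is a convex subset of $F(P)$ and contains at most one point of $H$. Hence at least $|H|-m$ subproblems are infeasible.

Suppose that some $z\in P$ is never returned. Replace it by the points $z+\varepsilon d^k$, $k=1,\dots,m$, with a small $\varepsilon>0$. This changes the nondominated set, while $z^I$, $z^M$ and all answers remain valid. So at least $|P|$ subproblems are feasible.
\end{proof}

\subsection{Sharpness of the linear bound}

\begin{theorem}\label{thm:sharp}
For every reduced $L$ and every $N\ge1$, there is an instance with $N$ nondominated points that requires at least $mN-m+1$ box subproblems. There is also one that requires at least $(m-1)(N-1)$ convex subproblems.
\end{theorem}

\begin{proof}
Put $g^k:=d^k-\tau e$. For small $\tau>0$, the vector $g^k$ is negative in component $k$ and positive elsewhere, and $g^k+g^l>0$ for $k\ne l$.

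We construct $P$ together with a hidden set $H$ whose points are incomparable with those of $P$. Start with $P=\emptyset$ and $H=\{0\}$. In each step, move some $y\in H$ to $P$, and add the $m$ points $y+\varepsilon g^k$ to $H$, where $\varepsilon>0$ is small.

The point $y$ is incomparable with the old points of $P$. It is also incomparable with the other old points of $H$, because the segment between two comparable points of the old search region lies in that region. The new points are incomparable with $y$, and the midpoint of any two of them is strictly dominated by $y$. Incomparability with an old point of $P$ is an open condition. So is the existence of a strictly dominated point on the segment to an old point of $H$. The new points therefore inherit both properties from $y$ if $\varepsilon$ is small enough.

After $N$ steps, $|P|=N$ and $|H|=(m-1)N+1$. Now apply Lemma~\ref{lem:adversary}.
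\end{proof}

Thus Theorem~\ref{thm:main} is exact for every three-dimensional cone with $m$ facets and every $N$. In the worst case, a specially chosen convex scalarization can save at most $N$ subproblems.

\subsection{The exponent for arbitrary rank}

\begin{theorem}\label{thm:exponent}
Let $3\le r\le m$ and $p:=\min\{\lfloor m/2\rfloor,r-2\}$. There is a subspace $L\subseteq\R^m$ of dimension $r$, containing a positive vector, with the following property. For every $n\ge1$, some instance in $L$ with $N=p(n+1)$ nondominated points requires at least $n^p-m$ convex subproblems. Its nondominated points are integer vectors with entries of size $O(n^2)$.
\end{theorem}

\begin{proof}
For a polynomial $\omega$ of degree at most two and $\xi\in\R^{p-1}$, let $y(\omega,\xi)\in\R^{2p}$ consist of the $p$ pairs
\[
\bigl(\omega(j)+\xi_j,\ \omega(j)-\xi_j\bigr)\quad(j=1,\dots,p-1),\qquad\bigl(\omega(p),\ \omega(p+1)\bigr).
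\]
These vectors form a subspace of dimension at most $p+2\le r$ that contains $(1,\dots,1)^\top$. Repeat the last component until there are $m$ components, and enlarge the subspace to dimension $r$. This defines $L$.

Put $\mu:=8pn$ and $R:=3\mu n$. Let $\ell_{\alpha,\beta}(x):=\alpha+(p-x)(\alpha-\beta)$, which takes the values $\alpha$ at $p$ and $\beta$ at $p+1$. The set $P$ consists of points $z^{j,i}=y(\omega,\xi)$ for $j=1,\dots,p$ and $i=0,\dots,n$, defined as follows.
\begin{itemize}
\item For $j<p$, take $\omega(x)=-R(x-j)^2$ and $\xi_j=2\mu i$, and let all other entries of $\xi$ be zero. The $j$-th pair is $(2\mu i,-2\mu i)$.
\item For $j=p$, take $\omega(x)=\ell_{4i,-4i}(x)-R(x-p)(x-p-1)$ and $\xi=0$. The $p$-th pair is $(4i,-4i)$.
\end{itemize}
In both cases the entries of the $j$-th pair exceed $-R$, and the entries of all other pairs are at most $-R$. So the points of $P$ are pairwise incomparable. They are integral and of size $O(n^2)$.

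For $t\in\{1,\dots,n\}^p$, let $y^t:=y(\omega,\xi)$ with $\omega=\ell_{4t_p-1,\,3-4t_p}$ and $\xi_j=\mu(2t_j-1)$. Then $0<\omega(j)<\mu$ for all $j<p$, and all entries of $y^t$ exceed $-R$. Whether $z^{j,i}$ dominates a convex combination of the $y^t$ is therefore decided by the $j$-th pair.

For $j<p$, the relation $z^{j,i}\leqq y^t$ means $|\xi_j-2\mu i|\le\omega(j)$. This fails, because the left-hand side is at least $\mu$. For $j=p$ it means $4t_p-3\le4i\le4t_p-1$, which fails as well. Hence $y^t\in F(P)$.

Now let $t\ne t'$, say $t_j<t'_j$. If $j<p$, the segment from $y^t$ to $y^{t'}$ contains a point with $\xi_j=2\mu t_j$ and $\omega(j)>0$. If $j=p$, it contains a point whose $p$-th pair is $(4t_p+1,1-4t_p)$. In both cases this point is strictly dominated by $z^{j,t_j}$. So the $n^p$ points $y^t$ form a hidden set, and Lemma~\ref{lem:adversary}(1) applies.
\end{proof}

Combine Theorems~\ref{thm:rank} and~\ref{thm:exponent} with the bound $O(N^{\lfloor m/2\rfloor})$ of \citet{KLV15}. For $m$ criteria, rank $r$ and polynomially bounded spread, the worst-case number of subproblems has the order $N^{\min\{\lfloor m/2\rfloor,\,r-2\}}$, up to at most one factor $\log N$.

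\section{Conclusion}

The linear bound of \citet{DK15} extends from three criteria to any number of criteria of rank three, and thereby to all solid pointed polyhedral ordering cones in $\R^3$. The exact worst-case number of box subproblems is $mN-m+1$. For higher rank, the exponent of $N$ stops growing with the number of criteria once it has reached $r-2$.

Two gaps remain. For $r\ge4$ we do not know whether the logarithmic factor in Theorem~\ref{thm:rank} is necessary. For $r=3$ and $m\ge4$ we do not know whether a particular convex scalarization can lower the coefficient of $N$ from $m$ to $m-1$, as the $\varepsilon$-constraint method does for $m=3$. The algorithms have not been tested numerically, and the constant in Theorem~\ref{thm:rank} has not been optimized.

\end{document}
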